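# Approximation Resistance of the Verification Problem for First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact verification of a first-order method on a parametric family of quadratic programs can give residual bounds far below those of performance estimation (PEP). We ask how much of this improvement can be guaranteed in polynomial time, and show that essentially none can, unless $\mathsf P=\mathsf{NP}$. For ADMM and PDHG, the best additive error of a polynomial-time verifier equals the tight worst-case bound, which ignores the problem data. For ISTA, at any condition number and any $K\ge4$, no such verifier always certifies at iteration $K$ the residual that PEP certifies at iteration $K+1$, even on families solved exactly in $K-1$ iterations. For hypercube parameter sets, it is NP-hard to tell whether $O(\log K)$ iterations suffice or almost all of the $K$ iterations prescribed by PEP are needed. For FISTA, we obtain the worst-case constant up to a factor $1-o(1)$.

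## 1 Introduction

A real-time solver must reach a given accuracy within a fixed number of iterations on every instance it may receive. The performance estimation problem (PEP) gives such guarantees cheaply, using only a few constants of the problem class and the initial distance to optimality. Ranjan, Park, Gualandi, Lodi and Stellato [1] instead use the actual data of a parametric family and compute its worst-case residual by mixed-integer linear programming. Their bounds improve on PEP by orders of magnitude, but the search may take exponential time.

It is natural to look for something in between, such as a convex relaxation that reads the data, runs in polynomial time, and always recovers part of the improvement. We show that no such procedure can recover more than a negligible part.

### 1.1 The problem

A *family* is a solvable convex quadratic program (QP) with rational data, whose linear terms and bounds depend affinely on a parameter $x$ in a polytope $X$, together with a polytope $S$ of initial iterates. A method produces iterates $s^k$ and the scaled residual $r^K=H(s^K-s^{K-1})$ of [1], which measures the violation of the optimality conditions. The *verification problem* is to compute

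$$\delta_K=\max_{x\in X,\ s^0\in S}\|r^K\|_\infty .$$

Let $R$ be the maximum, over $x\in X$ and $s^0\in S$, of the distance from $s^0$ to the set of fixed points.

Fix a method, a number of iterations $K$, and a class of families. The best bound that ignores the data is $\delta_K\le\pi_KR$, where $\pi_K$ is the supremum of $\delta_K/R$ over the class. Every PEP bound in terms of $R$ is at least $\pi_KR$.

A *verifier* receives a family and the exact value of $R^2$, and returns a number $U\ge\delta_K$. We study

$$\alpha_K=\inf\{\alpha\mid \text{some polynomial-time verifier always returns } U\le\delta_K+\alpha R\}.$$

Returning $\pi_KR$ shows that $\alpha_K\le\pi_K$. Conversely, suppose it is NP-hard to distinguish $\delta_K\ge bR$ (the *yes* case) from $\delta_K\le aR$ (the *no* case). Then every polynomial-time verifier returns $U\ge bR$ on some family with $\delta_K\le aR$, so $\alpha_K\ge b-a$. Here and in all lower bounds on $\alpha_K$ we assume $\mathsf P\ne\mathsf{NP}$.

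### 1.2 Related works

**Verification of first-order methods.** Ranjan and Stellato [2] introduced the verification problem, proved it NP-hard [2, Theorem 4.1], and proposed semidefinite relaxations. Theirs is the closest earlier result. It concerns the optimal value and does not say how much of the distance to the PEP bound an efficient relaxation can recover. Li, Liu and You [3] proved APX-hardness for a different quantity, the Lipschitz constant of the solution map of a parametric QP.

**Performance estimation.** PEP originates with Drori and Teboulle [4]. The tight rates we compare against are due to Taylor, Hendrickx and Glineur [5] and to Gu and Yang [6, 7]. Our hard families contain their extremal examples, namely a scalar descent to a bound and a planar rotation.

**Hardness of approximation.** We borrow the notion of approximation resistance from constraint satisfaction, where Håstad [8] showed that a random assignment can be optimal among efficient algorithms. Our reductions start from [8] and from Dinur, Guruswami, Khot and Regev [9]. Encoding gap problems in polytopes goes back at least to Bellare and Rogaway [10]. Inapproximability results for ReLU networks [11, 12] allow arbitrary weights. Here all layers come from one convex problem, and the gap must match a sharp convergence rate.

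### 1.3 Our contributions

- For ISTA, we show that a polynomial-time verifier cannot gain even one iteration over PEP (Corollary 3.1). In the convex case, the optimal gain lies between orders $K^{-3}$ and $K^{-1}$ of an iteration.
- For hypercube parameter sets, we prove an exponential gap in the number of iterations, whose upper end is essentially the PEP count (Theorem 3.2).
- For FISTA and any other momentum schedule in $[0,1]$, we show that $\alpha_K=(1-o(1))\pi_K$ without knowing $\pi_K$ (Theorem 3.3).
- For ADMM and PDHG, we show that $\alpha_K=\pi_K$ exactly, already on linear programs with one variable (Theorem 4.1).

All hard families have a single initial iterate, and the origin is a solution for every parameter. The hardness therefore does not come from computing solutions or $R$.

## 2 Switches

Our reductions spread part of a worst-case instance over many coordinates, each controlled by an affine function of $x$. The following lemma makes it hard to decide whether almost all of these coordinates can be switched on together.

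**Lemma 2.1 (Switches).** For every $\epsilon\in(0,1)$, there is a polynomial-time reduction from SAT to a rational polytope $X$ and affine functions $c_1,\dots,c_N\ge0$ on $X$, with $N\ge4$ a perfect square, such that:

- (a) In the yes case, some $x\in X$ has $c_j(x)=0$ for at least $(1-\epsilon)N$ indices and $c_j(x)\ge1$ for the others.
- (b) In the no case, every $x\in X$ has $c_j(x)<1$ for at most $\epsilon N$ indices.
- (c) In both cases, some $x\in X$ has $c_1(x)=0$ and $c_j(x)\ge1$ for all $j\ge2$.

*Proof.* By [9, Theorem 4.1, Lemmas 4.2 and 4.3], for all $\ell\ge3$ and $\epsilon'>0$ it is NP-hard to distinguish two kinds of $\ell$-uniform hypergraphs. The first has an independent set containing a fraction $1-1/(\ell-1)-\epsilon'$ of the vertices. The second has none containing a fraction $\epsilon'$. As noted in [9], vertex weights can be removed by duplication.

Choose $\ell$ and $\epsilon'$ with $1/(\ell-1)+\epsilon'\le\epsilon$, and take disjoint copies so that the number $N$ of vertices is a square. Set

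$$X=\Big\{x\in[0,1]^N\ \Big|\ \sum_{j\in f}x_j\le\ell-1\text{ for every edge } f\Big\},\qquad c_j(x)=\ell(1-x_j).$$

Indicator vectors of independent sets lie in $X$, which gives (a) and (c). For $x\in X$, the vertices with $c_j(x)<1$ have $x_j>1-1/\ell$, so they contain no edge. This gives (b). ∎

We put $c_0=0$. For $\theta_1\in(0,1)$, define the unit vector $e\in\mathbf R^{N+1}$ by

$$e_0=\sqrt{\theta_1},\qquad e_j=\sqrt{(1-\theta_1)/N},\quad j=1,\dots,N. \tag{1}$$

Rational points are dense on the circle, so $e$ is rational for a dense set of values $\theta_1$. We always choose such a value. The weight $p(x)=\sum_{j:\,c_j(x)<1}e_j^2$ is at least $1-\epsilon$ at the point in (a), and at most $\theta_1+\epsilon$ everywhere in case (b).

## 3 Proximal gradient methods

**Algorithm.** We minimize $F(z)=\frac12z^TPz+h(z,x)$, where $h$ is convex and separable and includes the linear term $q(x)^Tz$. We normalize so that $\mu I\preceq P\preceq I$ with rational $\mu\in[0,1)$, and the step size is $1$. With $M=I-P$ and $\tau=1-\mu$, ISTA is

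$$z^{k+1}=\mathbf{prox}_h(Mz^k).$$

**Performance metric.** The residual of [1] is $r^K=M(z^{K-1}-z^K)\in\partial F(z^K)$. Let $\Sigma_K=\sum_{i=1}^K\tau^{-i}$, which equals $K$ when $\mu=0$.

**Lemma 3.1 (PEP bound).** Every component of the residual satisfies $|r_i^K|\le\sqrt{M_{ii}/\tau}\,R/\Sigma_K$, and $\pi_K=1/\Sigma_K$.

This rate appears among the numerically obtained bounds of [5, Section 4], and for $\mu=0$ it is the proximal point rate of [7]. Appendix A gives a proof for our setting.

### 3.1 ISTA

We first take $h$ to be $q(x)^Tz$ plus the indicator of $z\ge0$.

**Theorem 3.1 (Hardness for ISTA).** Fix $\mu$, integers $K,J\ge1$, and $\theta\in(0,1)$ such that

$$\sum_{i=1}^J\tau^{-i}\theta^{1-i}>\Sigma_K. \tag{2}$$

It is NP-hard to distinguish families with $\delta_K>\sqrt\theta\,\pi_KR$ from families in which $z^J$ is the exact solution for every $x\in X$. This holds even when $I-P$ has rank one.

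*Proof.* Choose $\theta<\theta_1<\theta_2<1$ such that (2) still holds at $\theta_2$. Apply Lemma 2.1 with $\epsilon<\theta_2-\theta_1$. With $e$ from (1), set

$$P=I-\tau ee^T,\qquad q_j(x)=e_j\big(1+\Sigma_Kc_j(x)\big),\qquad z^0=\Sigma_K\,e.$$

The eigenvalues of $P$ are $\mu$ and $1$. Since $q(x)>0$, the unique solution is $0$, so $R=\Sigma_K$. In terms of $\xi^k=e^Tz^k$, we have

$$z_j^{k+1}=e_j\big(\tau\xi^k-1-\Sigma_Kc_j(x)\big)_+,\qquad r^K=\tau(\xi^{K-1}-\xi^K)\,e.$$

In particular $\xi^k\le\Sigma_K$ for all $k$, and every coordinate with $c_j(x)\ge1$ vanishes from the first iteration on.

In the yes case, the point in (a) gives $\xi^{k+1}=p(\tau\xi^k-1)_+$ with $p\in[1-\epsilon,1]$. For $p=1$, the solution is $\xi^k=\Sigma_{K-k}$, with $\Sigma_0=0$, and $r_0^K=\sqrt{\theta_1}$. This scalar recursion does not depend on the SAT instance and is continuous in $p$. Hence a small enough constant $\epsilon$ gives $\delta_K>\sqrt\theta=\sqrt\theta\,\pi_KR$.

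In the no case, $\xi^{k+1}\le\theta_2(\tau\xi^k-1)_+$ for every $x$. The numbers $T_l=\sum_{i=1}^l\tau^{-i}\theta_2^{1-i}$ satisfy $\theta_2(\tau T_l-1)=T_{l-1}$, and $\xi^0\le T_J$. Thus $\xi^{J-1}\le T_1=1/\tau$, which gives $z^J=0$. ∎

**Corollary 3.1 (No iteration can be saved).** For every $\mu$ and every $K\ge4$, it is NP-hard to distinguish $\delta_K>\pi_{K+1}R$ from $\delta_K=0$. Hence $\pi_{K+1}\le\alpha_K\le\pi_K$. For $\mu=0$,

$$\frac1{\alpha_K}\le K+\frac{K}{(K-1)(K-2)}.$$

*Proof.* Take $J=K-1$, so that $\delta_K=0$ in the no case, and take $\theta=(\Sigma_K/\Sigma_{K+1})^2$. With $W=\sum_{i=0}^{K-1}\tau^i$, we have $\Sigma_{K+1}/\Sigma_K=1+1/(\tau W)$. Bernoulli's inequality gives $\theta^{1-i}\ge1+2(i-1)/(\tau W)$. The left side of (2) therefore exceeds the right side by at least

$$\frac{\tau^{-K}}{W}\Big(2\sum_{i=0}^{K-2}(K-2-i)\tau^i-W\Big)\ge\frac{\tau^{-K}}{W}(2K-7)>0.$$

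For $\mu=0$, take instead $\theta^{-1}=1+2/((K-1)(K-2))$. Bernoulli's inequality again gives (2), and we conclude with $\sqrt{1+2t}\le1+t$. ∎

For example, let $\mu=0$ and $K=40$, the horizon of the Lasso experiments in [1]. Every polynomial-time verifier returns more than $99.9\%$ of the PEP bound on some family with $\delta_K=0$. Taking $\theta=0.81$, it returns more than $90\%$ of that bound on some family that ISTA solves exactly in 12 iterations.

**Remark 3.1.** The same families cover the other two piecewise affine steps of [1]. Upper bounds $z\le R\mathbf 1$ never change the iterates, which gives box-constrained QPs. For soft-thresholding, use $h(z,x)=(q(x)-\lambda\mathbf 1)^Tz+\lambda\|z\|_1$ with $\lambda>R+\max_{x\in X}\|q(x)\|_\infty$. The iterates are unchanged and $0$ remains the unique solution. This remark also applies to Theorem 3.2.

### 3.2 Hypercube parameter sets

In Theorem 3.1, the combinatorial structure sits in $X$. The experiments of [1] use boxes, so we now move this structure into the QP. The construction also allows $K$ to be exponentially large. Here $\mu=0$.

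**Theorem 3.2 (Hardness on the hypercube).** Let $b\in(0,1]$ be rational and let $K\ge13$, which may be part of the input in binary. Suppose that

$$\sum_{i=1}^J(1-b^2/84)^{-i}\ge(1+b^2/20)(1+b^2)(K+1/K). \tag{3}$$

For families with $X=[-1,1]^n$ and $R=(1+b^2)(K+1/K)$, it is NP-hard to distinguish the following cases.

- Yes: some $x\in X$ has $\|r^k\|_\infty>1$ for all $k=1,\dots,K$.
- No: $z^J$ is the exact solution for every $x\in X$.

*Proof.* By Håstad [8], it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than $9/10$ of the clauses. Repeating the formula, we may assume that the number $m$ of clauses is a square. View the literals $l_1,l_2,l_3$ of clause $j$ as functions $\pm x_i$, and define

$$c_{j1}=1-l_1,\qquad c_{j2}=(1+l_1)+(1-l_2),\qquad c_{j3}=(1+l_1)+(1+l_2)+(1-l_3).$$

These functions are nonnegative on $X$. At any $x$, at most one of the three is below $1$, and only if the signs of $x$ satisfy clause $j$. At a satisfying vertex, one of the three is $0$ and the others are at least $2$.

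Set $a=b/\sqrt m$ and $\omega=1/(3+b^2)$. Starting from $(t,y)=(R,0)$, minimize over $(t,y)\ge0$ the function

$$\frac\omega2\sum_{j=1}^m(y_{j1}+y_{j2}+y_{j3}-at)^2+t+\sum_{j,i}\big(a+Rc_{ji}(x)\big)y_{ji}.$$

The largest eigenvalue of the Hessian is $\omega(3+a^2m)=1$. The unique solution is $0$, so the radius is $R$ and $t^k\le R$ for all $k$. Hence every variable with $c_{ji}(x)\ge1$ stays at zero.

In the yes case, take a satisfying vertex. Each clause has one remaining variable, and these variables share a common value $y^k$. Put $D^k=at^k-y^k$. As long as no clipping occurs,

$$t^{k+1}=t^k-\omega amD^k-1,\qquad y^{k+1}=y^k+\omega D^k-a.$$

These recursions give

$$D^k=aR(2\omega)^k,\qquad y^k=a\big((K+1/K)(1-(2\omega)^k)-k\big).$$

The last expression is concave in $k$ and vanishes at $k=0$. It is nonnegative at $k=K$, because $(K^2+1)(2/3)^K\le1$ for $K\ge13$. So no clipping occurs up to iteration $K$, and $t^k=(y^k+D^k)/a>0$. The $t$-component of $r^k$ is therefore the partial derivative $1+\omega amD^k>1$.

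In the no case, fix any $x$. At most $9m/10$ clauses have a remaining variable $y_j$, and

$$t^{k+1}=\Big((1-\omega b^2)t^k+\omega a\sum_jy_j^k-1\Big)_+,\qquad y_j^{k+1}\le\big(\omega at^k+(1-\omega)y_j^k-a\big)_+.$$

Let $s=b^2/20$, and define $\zeta^0=R$ and

$$\zeta^{k+1}=\big((1-b^2/84)\zeta^k-1/(1+s)\big)_+.$$

By induction, $t^k\le\zeta^k$ and $y_j^k\le a(1+s)\zeta^k$. The step for $t$ uses $1-0.9(1+s)\ge1/21$, the step for $y_j$ uses $s/(1+s)\ge b^2/21$, and both use $\omega\ge1/4$. Unrolling the recursion shows that (3) implies $\zeta^J=0$. ∎

Condition (3) holds for $J=\lceil84b^{-2}\ln(3K)\rceil$. At tolerance $1$, PEP prescribes $\lceil R\rceil\le(1+b^2)K+2$ iterations. Fixing a small $b$ and taking $K=2^m$, it is thus NP-hard to tell whether $O(m)$ iterations suffice or more than $2^m$ are needed, although PEP guarantees $(1+b^2)2^m+2$.

For large $K$, condition (3) also holds with $b=14/K$ and $J=K-1$. Its left side is then at least $K-1+\frac76(1-1/K)$, and its right side is $K+O(1/K)$. So $1/\alpha_K\le K+O(1/K)$ on hypercubes as well.

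### 3.3 A small saving is possible

The loss in Corollary 3.1 cannot be removed entirely.

**Proposition 3.1.** For ISTA with $\mu=0$ and nonnegativity constraints, $1/\alpha_K\ge K+1/(512K^3)$.

*Proof.* Let $\lambda=(4K)^{-4}$. The verifier bounds each component of $r^K$ and returns the largest bound. If $P_{ii}\ge\lambda$, it uses $\sqrt{1-\lambda}\,R/K$, which is valid by Lemma 3.1.

Otherwise, row $i$ of $P$ has norm at most $\sqrt\lambda$, because $P^2\preceq P$. Any two iterates are within distance $2R$. Define

$$\hat z^0=z_i^0,\qquad \hat z^{k+1}=\big(\hat z^k-(Pz^0+q(x))_i\big)_+.$$

Then $|z_i^k-\hat z^k|\le2k\sqrt\lambda R$, so $r_i^K$ differs from $\hat z^{K-1}-\hat z^K$ by at most $4K\sqrt\lambda R=R/(4K)$. This difference of the $\hat z^k$ is piecewise affine in two affine functions of $(z^0,x)$, with a number of pieces depending only on $K$. We maximize its absolute value by linear programming and add $R/(4K)$, for an error of at most $R/(2K)$.

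Altogether $\alpha_K\le\sqrt{1-\lambda}/K$, which implies the claim. ∎

### 3.4 FISTA and other momentum methods

**Algorithm.** Given any schedule $\beta_k\in[0,1]$, start from $w^0=z^0$ and iterate

$$z^{k+1}=\mathbf{prox}_h(Mw^k),\qquad w^k=z^k+\beta_k(z^k-z^{k-1}).$$

**Performance metric.** The residual is $r^K=M(w^{K-1}-z^K)$.

We work with the class in which $0\preceq P\preceq I$ and each summand of $h$ is convex and piecewise affine on an interval, with fixed breakpoints and slopes affine in $x$. It contains box constraints and Lasso penalties with parametric weights.

**Theorem 3.3 (Hardness for momentum methods).** For every schedule and every $K\ge300$,

$$\alpha_K\ge\big(1-4\sqrt{\ln K/K}\big)\,\pi_K.$$

*Proof.* **Construction.** Fix a rational instance $(P,h,z^0)$ that comes arbitrarily close to attaining $\pi_K$. Translate its nearest solution, which is rational, to the origin. Then $0\in\partial h(0)$.

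Let $\kappa=7\sqrt{\ln K/K}\le1$, choose $\theta_1$ just below $1/(1+\kappa)$, and apply Lemma 2.1 with $\theta_1+\epsilon\le1/(1+\kappa)$. Take a rational $B\ge3^K\|z^0\|$. On $N+1$ copies $z_0,\dots,z_N$ of the variable, use the Hessian $I-ee^T\otimes M$, the initial iterate $e\otimes z^0$, and the separable term

$$\sum_{j=0}^N\Big(e_j^2\,h(z_j/e_j)+Be_jc_j(x)\|z_j\|_1\Big).$$

Every term of the objective is minimized at $0$. At the point in (c), a minimizer has $z_2=0$ and lies in the kernel of the Hessian. It is then of the form $e\otimes u$, so it equals $0$. Hence $R=\|z^0\|$.

Write $\bar z=\sum_je_jz_j$, and define $\bar w$ likewise. Then

$$z_j^{k+1}=e_j\,\mathbf{prox}_{h+Bc_j\|\cdot\|_1}(M\bar w^k).$$

Since $\|\bar w^k\|\le3^kR\le B$, this vanishes when $c_j\ge1$. Therefore

$$\bar z^{k+1}=\Phi(M\bar w^k),\qquad \Phi=\sum_{j:\,c_j<1}e_j^2\,\mathbf{prox}_{h+Bc_j\|\cdot\|_1},$$

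and the residual is $e\otimes M(\bar w^{K-1}-\bar z^K)$.

**Yes case.** At the point in (a), $\Phi=p\,\mathbf{prox}_h$ with $p\ge1-\epsilon$. As $\epsilon\to0$, block $0$ of the residual tends to $\sqrt{\theta_1}$ times the original residual. So we can guarantee $\delta_K/R$ arbitrarily close to $(1+\kappa)^{-1/2}\pi_K\ge(1-\kappa/2)\pi_K$.

**No case.** For every $x$, the map $\Phi$ is the gradient of a convex function $\Psi$, is $1/(1+\kappa)$-Lipschitz, and fixes $0$. Hence $\Phi=\mathbf{prox}_\psi$, where $\psi=\Psi^*-\frac12\|\cdot\|^2$ is $\kappa$-strongly convex and minimized at $0$. Thus $\bar z^k$ is the same method applied to $\bar F(z)=\frac12z^TPz+\psi(z)$, normalized so that $\bar F(0)=0$.

We use the standard energy for inertial methods [13]. Write $\langle u,v\rangle_M=u^TMv$, and set

$$g^k=\bar w^{k-1}-\bar z^k,\qquad\Delta^k=\bar z^k-\bar z^{k-1},\qquad E_k=\bar F(\bar z^k)+\tfrac12\|\Delta^k\|_M^2.$$

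Since $Mg^k\in\partial\bar F(\bar z^k)$ and $M\preceq I$, every $y$ satisfies

$$\bar F(y)\ge\bar F(\bar z^k)+\langle g^k,y-\bar z^k\rangle_M+\tfrac\kappa2\|y-\bar z^k\|_M^2.$$

Taking $k=1$ and $y=0$ gives $E_1\le R^2/2$. For $k\ge2$ we have $g^k=\beta_{k-1}\Delta^{k-1}-\Delta^k$, and the choices $y=\bar z^{k-1}$ and $y=0$ give

$$E_{k-1}-E_k\ge\tfrac\kappa2\|\Delta^k\|_M^2,\qquad \bar F(\bar z^k)\le\tfrac1\kappa\big(\|\Delta^{k-1}\|_M^2+\|\Delta^k\|_M^2\big).$$

It follows that $E_k\le3\kappa^{-2}(E_{k-2}-E_k)$ for $k\ge3$. Using $\ln(1+\kappa^2/3)\ge\kappa^2/4$, we obtain

$$\delta_K\le\max_x\|g^K\|_M\le\max_x2\sqrt{2E_{K-1}}\le2R(1+\kappa^2/3)^{-(K-3)/4}\le2R/K^3.$$

**Comparison.** Consider the scalar instance with $P=0$, $h(t)=t$ on $t\ge0$, and $z^0=K(K+1)/2$. Its $k$th step has length at most $k$, so no clipping occurs and $r^K=1$. Thus $\pi_K\ge2/(K(K+1))$, and $2/K^3\le\frac12\sqrt{\ln K/K}\,\pi_K$. Subtracting the no bound from the yes bound proves the theorem. ∎

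## 4 Primal-dual methods

**Algorithms.** We consider constraints $l(x)\le Az\le u(x)$, with possibly infinite bounds and $\|A\|_2\le1$. Let $\Pi$ be the projection onto $[l(x),u(x)]$. For QPs, the ADMM iteration of [1] with rational $\rho,\sigma>0$ acts on $s=(z,v)$ by

$$w=\Pi(v),\qquad (P+\sigma I+\rho A^TA)z^+=\sigma z-q+\rho A^T(2w-v),\qquad v^+=v+Az^+-w.$$

For linear programs with $z$ in a box $Z$, PDHG with rational step size $\eta\in(0,1)$ acts on $s=(z,y)$ by

$$z^+=\Pi_Z\big(z-\eta(q+A^Ty)\big),\qquad y^+=\eta(I-\Pi)\big(y/\eta+A(2z^+-z)\big).$$

The two iterations are firmly nonexpansive [14, 15] in the norms $\|s\|_G^2=s^TGs$ given respectively by

$$G=\begin{bmatrix}\sigma I&0\\0&\rho I\end{bmatrix},\qquad G=\begin{bmatrix}I/\eta&-A^T\\-A&I/\eta\end{bmatrix}.$$

In this section, $R$ is measured in these norms.

**Performance metric.** As in [1], we take $H=\begin{bmatrix}-\sigma I&-\rho A^T\\0&I\end{bmatrix}$ for ADMM and $H=-G$ for PDHG. Let $\gamma_K=\sqrt{(K-1)^{K-1}/K^K}$.

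**Theorem 4.1 (Exact thresholds).**

1. For ADMM with $\rho(\rho+\sigma)\ge1$ and $K>1+\sigma/\rho$, we have $\alpha_K=\pi_K=\sqrt{\rho+\sigma}\,\gamma_K$.
2. For PDHG with $K\ge\eta^{-2}$, we have $\alpha_K=\pi_K=\gamma_K/\sqrt\eta$.

In both cases and for every $\epsilon'\in(0,1/2)$, it is NP-hard to distinguish $\delta_K\ge(1-\epsilon')\pi_KR$ from $\delta_K\le\epsilon'\pi_KR$, even for linear programs with one variable.

*Proof.* **Upper bound.** Gu and Yang [6] proved that every firmly nonexpansive iteration with a fixed point $s^\star$ satisfies $\|s^K-s^{K-1}\|\le\gamma_K\|s^0-s^\star\|$. By Cauchy–Schwarz,

$$\|H\Delta\|_\infty\le\Lambda\|\Delta\|_G\quad\text{for all }\Delta, \tag{4}$$

where $\Lambda=\max\{\sqrt{\rho+\sigma},1/\sqrt\rho\}=\sqrt{\rho+\sigma}$ for ADMM and $\Lambda=1/\sqrt\eta$ for PDHG. Hence $\pi_K\le\Lambda\gamma_K$.

**Construction.** Take a free scalar variable $z$ and a zero objective. Row $0$ of $A$ has coefficient $\sqrt{1-a^2}$ and infinite bounds. For $j=1,\dots,N$, row $j$ is

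$$-Bc_j(x)/\sqrt N\le az/\sqrt N\le Bc_j(x)/\sqrt N,$$

where the constants $a\in(0,1]$ and $B>0$ are chosen below. Then $\|A\|_2=1$, and the origin is a fixed point for every $x$. At the point in (c), row $1$ forces $z=0$ and all other rows are slack, so the origin is the only fixed point. Hence $R=\|s^0\|_G$.

Let $T_x$ be the iteration map. Let $T_{\rm on}$ and $T_{\rm off}$ be the maps obtained by making the bounds of rows $1,\dots,N$ zero and infinite, respectively. Call a state *symmetric* if its entries for these rows have a common value $\nu/\sqrt N$. Symmetric states form a three-dimensional space preserved by $T_{\rm on}$ and $T_{\rm off}$. In the coordinate $\nu$, neither these two maps nor the norm depend on $N$.

**Reference trajectories.** The map $T_{\rm off}$ reaches a fixed point in one step. For ADMM it is the $G$-orthogonal projection onto the line spanned by $n=(1,A)$, and for PDHG it sets $y$ to zero. Since $K\ge2$, its residual at iteration $K$ is zero.

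We next show that $T_{\rm on}$ acts on a plane of symmetric states as $\cos\phi$ times a $G$-rotation by $\phi$.

- For ADMM, $T_{\rm on}$ is the average of the identity and the product of two reflections, across the line spanned by $n$ and across the subspace $\{v_1=\dots=v_N=0\}$. The angle $\phi$ between them satisfies $\sin^2\phi=\rho a^2/(\rho+\sigma)$. The claim holds on the plane spanned by $n$ and its projection onto that subspace.
- For PDHG, use the plane $y_0=0$ with coordinates $(z,\nu)$. There $G(s-T_{\rm on}s)=\Omega\,T_{\rm on}s$ with $\Omega=\begin{bmatrix}0&a\\-a&0\end{bmatrix}$. The operator $G^{-1}\Omega$ is skew-adjoint for $G$ and has determinant $\tan^2\phi$, where $\sin\phi=\eta a$. So $T_{\rm on}=(I+G^{-1}\Omega)^{-1}$ has the stated form.

The assumptions on $K$ allow us to choose $a$ with $\sin^2\phi=1/K$. For every $s^0$ in the plane,

$$\|s^K-s^{K-1}\|_G=\sin\phi\,\cos^{K-1}\phi\;\|s^0\|_G=\gamma_KR.$$

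Choose $s^0\neq0$ so that $s^K-s^{K-1}$ is parallel to $n$ for ADMM, and to the $z$-axis for PDHG. The $z$-component of the residual then attains equality in (4), so its absolute value is $\Lambda\gamma_KR$. By continuity, we lose arbitrarily little by making $a$, $\sqrt{1-a^2}$ and the symmetric state $s^0$ rational.

**Perturbation.** Choose $B$, independently of $N$ and $\epsilon$, so that entries $1,\dots,N$ of the argument of $\Pi$ have absolute value at most $B/\sqrt N$ during the first $K$ steps of both reference trajectories. Compare $T_x$ with $T_{\rm on}$ at the point in (a), and with $T_{\rm off}$ at any $x$ in case (b).

At each reference iterate, the two projections differ in at most $\epsilon N$ entries, each by at most $B/\sqrt N$. The two maps therefore differ by $O(\sqrt\epsilon)$ in the $G$-norm, uniformly in $N$. Since $T_x$ is nonexpansive, the first $K$ iterates differ by $O(K\sqrt\epsilon)$, and by (4) so do the residuals.

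For small $\epsilon$, we obtain the stated gap with $\Lambda\gamma_K$ in place of $\pi_K$. The yes families show that $\pi_K=\Lambda\gamma_K$, and letting $\epsilon'\to0$ gives $\alpha_K=\pi_K$. ∎

The condition $\rho(\rho+\sigma)\ge1$ is used only to bound the primal residual. Without it, the first statement holds for the dual residual.

## 5 Conclusion

For the four methods studied in [1], we showed that no polynomial-time verifier can guarantee a substantial improvement over the best data-independent bound. The threshold is exact for ADMM and PDHG, within a fraction of an iteration for ISTA, and asymptotically exact for FISTA. These are worst-case statements and are consistent with the gains observed in [1]. They show that such gains, in general, require either superpolynomial search or further structure in the family. We have not determined the exact order of the small saving for ISTA, or whether Theorem 3.3 holds when the Lasso weights are fixed.

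## A Proof of Lemma 3.1

Let $z^\star$ be the solution nearest to $z^0$. Set $g^k=z^{k-1}-z^k$, $d^k=z^k-z^\star$, $F_k=F(z^k)-F(z^\star)$, and $\kappa=\mu/\tau$, so that $1+\kappa=1/\tau$. We have $Mg^k\in\partial F(z^k)$ and $P\succeq\kappa M$. Hence, for all $y$ and all $k\ge1$,

$$F(y)\ge F(z^k)+\langle g^k,y-z^k\rangle_M+\tfrac\kappa2\|y-z^k\|_M^2. \tag{5}$$

Taking $y=z^\star$ gives

$$\|d^{k-1}\|_M^2\ge\tau^{-1}\|d^k\|_M^2+2F_k+\|g^k\|_M^2.$$

For $k\ge2$, taking $y=z^{k-1}$ gives

$$F_{k-1}\ge F_k+(1+\kappa/2)\|g^k\|_M^2.$$

Adding this to (5) at index $k-1$ with $y=z^k$, and applying Cauchy–Schwarz, gives $\|g^{k-1}\|_M\ge\tau^{-1}\|g^k\|_M$. Chaining these three inequalities with $F_K\ge0$ and $\|d^K\|_M\ge0$ yields

$$\|d^0\|_M\ge C\|g^K\|_M,$$

where $C$ depends only on $\tau$ and $K$.

To find $C$, consider the scalar instance $P=\mu$, $h(t)=t$ on $t\ge0$, and $z^0=\Sigma_K$. Its iterates are $z^k=\Sigma_{K-k}$, and every inequality used above is an equality. Since $g^K=1/\tau$, we get $C=\tau\Sigma_K$.

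For a general instance, $\|d^0\|_M\le\sqrt\tau R$, and therefore

$$|r_i^K|\le\sqrt{M_{ii}}\,\|g^K\|_M\le\sqrt{M_{ii}/\tau}\;R/\Sigma_K\le R/\Sigma_K.$$

The scalar instance has $r^K=1$ and $R=\Sigma_K$, so $\pi_K=1/\Sigma_K$. ∎
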